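\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Urns}{\mathrm{Urns}}

\begin{document}

\begin{frontmatter}

\title{The principle of indifference and projective urn rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the projective families of distributions obtained by giving all answer sets of a program the same probability. Our programs are finite and function-free, consist of choice rules and constraints, have no probabilistic facts, and are projective in all their predicates. We show that their reducts are exactly the reducts of projective urn rules with rational coefficients. An urn rule has universally axiomatised support, and its predictive probabilities are, up to a factor depending on the domain size, products and quotients of affine functions of counts of quantifier-free definable objects. The resulting class is closed under hierarchical composition. It contains Carnap's inductive methods and the two-parameter Chinese restaurant processes precisely when their parameters are rational, and it contains the infinite relational model with rational hyperparameters. For every signature, a single such program predicts every projective family with an excess logarithmic loss per ground atom that tends to zero. No projective program under the generalised distribution semantics does so.
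\end{abstract}

\begin{highlights}
\item Projective urn rules with rational coefficients are reducts of \\projective uniform distributions
\item Hierarchical sampling from such models needs only one application \\of the principle of indifference
\item One projective program per signature has vanishing excess loss \\per atom against every projective family
\end{highlights}

\end{frontmatter}

\section{Introduction}

The principle of indifference assigns equal probability to all possibilities that are compatible with what is known. In logic programming, it is the usual way of distributing probability among several stable models \cite{Ngo96,BaralGR09}. In knowledge representation, it is the basis of the random-worlds method \cite{BacchusGHK96}. This paper asks which statistical relational models the principle can produce if its verdicts must not depend on the size of the domain.

That requirement is \emph{projectivity} \cite{JaegerS18,JaegerS20}. It allows a query to be answered on the individuals it mentions, and it is a standing assumption of pure inductive logic \cite{ParisV15}. The known projective fragments of statistical relational languages are small. Projective two-variable Markov logic networks are block models \cite{MalhotraS22}, and function-free probabilistic logic programs cannot express even Laplace's rule of succession \cite{Weitkaemper21}.

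Weitk\"amper \cite{Weitkaemper22} traced the limitation of logic programs to the distribution semantics itself. If a deterministic program over independent facts is projective, then it is a block model, whichever logic it is written in. In its reducts, disjoint sets of individuals are independent, so nothing can be learnt about one from another. In particular, Carnap's continuum of inductive methods \cite{Carnap52} is excluded. He also observed that answer set programs under indifference go beyond this semantics, since they can define a random tournament. A random tournament is still a block model, and the extent of the gain was left open.

There are two reasons to expect the gain to be small. Firstly, indifference between all worlds also makes distinct individuals independent. This is why Carnap rejected it \cite{Carnap50}, and it is a recognised weakness of the random-worlds method. Secondly, constraints tend to destroy projectivity. A uniform family is projective only if all admissible worlds of one size have exactly the same number of extensions by a new individual.

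We show that the gain is nevertheless large. Our main result concerns \emph{urn rules}, which compute the probabilities for a new individual from counts in the world observed so far, such as the number of individuals of some type, the size of a cluster or the number of clusters. Every projective urn rule with rational coefficients, in the sense of Definition~\ref{def:rule}, is a reduct of the uniform distribution on the answer sets of a finite program that is itself projective. The program consists of choice rules and constraints and contains no probabilities. The converse is immediate, so this characterises the reducts of such programs.

The same construction shows that these reducts are closed under hierarchical composition. They therefore include standard Bayesian nonparametric models of relational data with rational hyperparameters. They also include, for every signature, a model that asymptotically predicts every projective family as well, per ground atom, as that family predicts itself. With real coefficients, we obtain a corresponding characterisation for a class of Markov logic networks with hard constraints.

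As in \cite{Weitkaemper22}, projectivity is required of the whole program, including its auxiliary predicates. This is the source of the difficulty. If it were required only of the reduct, one could encode the sampling process in auxiliary predicates, as in the logical description of counting problems \cite{SalujaST95}. Such an encoding does not survive the deletion of an individual, and indifference on one domain then contradicts indifference on another. Our construction instead surrounds every urn with a system of further urns, in such a way that the multiset of all urn sizes is the same in every world.

\section{Frameworks}

This section introduces the two kinds of model that we compare, projective programs under indifference and projective urn rules.

\subsection{Preliminaries}

Signatures are finite and relational, all arities are at least one, and formulas may use equality. An \emph{$L$-world} is an $L$-structure $\omega$ on a finite, possibly empty, domain $D$. We write $n$ for $|D|$ and $\omega_A$ for the restriction of $\omega$ to $A\subseteq D$.

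\begin{defn}
An \emph{$L$-family} $P$ assigns to every finite set $D$ a distribution $P_D$ on the $L$-worlds with domain $D$. It is \emph{projective} if, for every injection $\iota:A\to D$, pulling back a $P_D$-distributed world along $\iota$ gives a $P_A$-distributed world. The \emph{support} of $P$ is the class of worlds of positive probability. Forgetting some relation symbols gives a \emph{reduct} of $P$, and $P$ is an \emph{expansion} of each of its reducts.
\end{defn}

The support of a projective family is closed under isomorphisms and restrictions. We call a class of worlds \emph{universal} if it consists of the finite models of a sentence $\forall x_1\dots\forall x_k\,\psi$, with $k\geq1$ and $\psi$ quantifier-free.

For comparison, we recall the setting of \cite{Weitkaemper22}. A family is \emph{free} if all ground atoms are independent, with probabilities in $(0,1)$ that depend only on the relation symbol. A \emph{generalised probabilistic logic program} draws a world of facts from a free family and applies an arbitrary map that expands it to a larger signature. If the resulting family is projective, then this map commutes with pullbacks along injections \cite[Proposition~2]{Weitkaemper22}.

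\subsection{Indifference}

A \emph{guess-and-check program} has an unrestricted choice rule for every relation symbol and finitely many integrity constraints without constants or function symbols. Its variables range over the domain. The answer sets of such a program form a universal class. Conversely, every universal class arises in this way, by writing $\psi$ in conjunctive normal form. We therefore identify programs with universal classes.

\begin{defn}
Let $K$ be a universal class, and let $z_K(n)$ be the number of its members on a given $n$-element domain. If $z_K(n)>0$ for all $n$, the \emph{uniform family} of $K$ gives each of these members probability $1/z_K(n)$.

The class $K$ is \emph{balanced} if there are integers $e(n)\geq1$ such that every member with $n$ elements has exactly $e(n)$ extensions in $K$ by a given new element.
\end{defn}

\begin{prop}\label{prop:balanced}
A universal class has a projective uniform family if and only if it is balanced. In that case $z_K(n)=e(0)\cdots e(n-1)$.
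\end{prop}

\begin{proof}
The uniform distributions are invariant under bijections, so it suffices to consider the deletion of one element. The marginal probability of an $n$-element world is its number of extensions divided by $z_K(n+1)$. This is constant on the $n$-element members of $K$ exactly when their number of extensions is constant.
\end{proof}

\begin{defn}
A family is \emph{derivable (from indifference)} if it is a reduct of the uniform family of a balanced universal class.
\end{defn}

Derivable families are projective and have rational probabilities. They are closed under reducts and under adding relations with quantifier-free definitions.

\begin{exam}\label{ex:laplace}
Linear orders are balanced, with $e(n)=n+1$. The following program colours the individuals and orders each colour class separately.
\begin{verbatim}
  { red(X) } :- dom(X).
  { lt(X,Y) } :- dom(X), dom(Y).
  :- lt(X,X).
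  :- lt(X,Y), lt(Y,Z), not lt(X,Z).
  :- lt(X,Y), red(X), not red(Y).
  :- lt(X,Y), red(Y), not red(X).
  :- red(X), red(Y), X != Y, not lt(X,Y), not lt(Y,X).
  :- dom(X), dom(Y), not red(X), not red(Y), X != Y,
     not lt(X,Y), not lt(Y,X).
\end{verbatim}
If $m$ of $n$ individuals are red, a new one has $m+1$ red positions and $n-m+1$ others. The program is thus balanced, and the new individual is red with probability $(m+1)/(n+2)$. This is Laplace's rule, obtained by a version of Bayes's billiard argument.
\end{exam}

For $a>0$, $b\geq0$ and an integer $m$, we write
\[
[a,b]_m=\prod_{0\leq j<m}(a+bj),
\]
which is $1$ for $m\leq0$.

\begin{exam}\label{ex:Uab}
Let $a,b\geq1$ be integers. A member of $U_{a,b}$ is a partition of the domain into blocks. Every block carries one of $a$ colours, a cyclic order, and a function $\delta$ from its pairs to $\mathbb{Z}/b\mathbb{Z}$ with $\delta(x,y)+\delta(y,z)=\delta(x,z)$. These conditions are universal. A new element can open a block in $a$ ways. It can join a block of size $j$ in $bj$ ways, since it has $j$ positions and one value of $\delta$ determines the others. For $b=0$, let $U_{a,0}$ be the class of colourings with $a$ colours. In either case $U_{a,b}$ is balanced and has $[a,b]_m$ members on $m$ elements.
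\end{exam}

\subsection{Urn rules}

An urn rule may count clusters as well as individuals and tuples. We describe such objects by quantifier-free interpretations. Given $l_1,\dots,l_k\geq1$, a \emph{name} over $D$ is an element of the disjoint union $D^{l_1}\sqcup\dots\sqcup D^{l_k}$. A relation between names is \emph{definable} if, for every choice of summands, it is given by a quantifier-free formula.

\begin{defn}
Let $K$ be a class of worlds closed under isomorphisms and restrictions. A \emph{sort} $S$ over $K$ is given by a definable relation $\approx$ on names that is symmetric and transitive in every $\omega\in K$. A name $p$ is \emph{valid} if $p\approx p$, and $S(\omega)$ is the set of $\approx$-classes of valid names. A relation between sorts is \emph{definable} if the corresponding relation between their names is.
\end{defn}

Quantifier-free formulas have the same truth value in $\omega_A$ as in $\omega$. We can therefore identify $S(\omega_A)$ with the set of those elements of $S(\omega)$ that have a name over $A$. Under this identification, \emph{every definable relation in $\omega_A$ is the restriction of the same relation in $\omega$}.

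Sorts are closed under products, disjoint unions and quotients by definable equivalence relations. Furthermore, let $\rho$ be a definable relation between sorts $S$ and $S'$. Then
\[
\{s\in S(\omega)\mid \rho(s,s')\text{ for some }s'\in S'(\omega)\}
\]
is a sort. Its valid names are the pairs of names that satisfy $\rho$, and two of them are equivalent when their first components are. We call it an \emph{existential subsort} of $S$. It inherits the definable relations of $S$, although it need not be a definable subset of $S$.

A \emph{count} is a function $N(\omega;\vec{x})=|\{s\in S(\omega)\mid\rho(s,\vec{x})\}|$, where $S$ is a sort and $\rho$ is a definable relation between $S$ and tuples of individuals. Sums and products of counts are counts.

\begin{defn}\label{def:rule}
A \emph{projective urn rule} is a projective family $P$ with universal support such that, for all $\omega$ in the support and all $v$ in the domain $D$ of $\omega$,
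\begin{equation}\label{eq:rule}
\frac{P_D(\omega)}{P_{D\setminus\{v\}}(\omega_{D\setminus\{v\}})}
=\kappa(n)\prod_{i=1}^{s}\ \prod_{\vec{x}\,:\,\omega\models\varphi_i(v,\vec{x})}
\bigl(a_i+b_iN_i(\omega;v,\vec{x})\bigr)^{\varepsilon_i}.
\end{equation}
Here $\kappa$ is a positive function, every $\varphi_i$ is a Boolean combination of existential formulas, every $N_i$ is a count, $a_i\in\mathbb{R}$, $b_i\geq0$ and $\varepsilon_i\in\{1,-1\}$. The length of $\vec{x}$ depends on $i$ and may be zero. All factors that occur must be positive. The rule is \emph{rational} if the $a_i$ and $b_i$ can be chosen rational.
\end{defn}

The left-hand side of \eqref{eq:rule} is the probability of everything that $\omega$ says about $v$, given the world on the other individuals.

\begin{exam}\label{ex:carnap}
The \emph{Dirichlet family} with parameters $a_1,\dots,a_t>0$ colours the individuals with $t$ colours. The $n$-th individual receives colour $i$ with probability
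\[
\frac{a_i+m_i}{a_1+\dots+a_t+n-1},
\]
where $m_i$ counts the other individuals of that colour. This is a projective urn rule, with $\varphi_i$ stating that $v$ has colour $i$. Laplace's rule is the case $a_i=1$. Carnap's method $c_\lambda$, for $0<\lambda<\infty$, is the case $a_i=\lambda/t$, where the colours are the $t\geq2$ complete types of a unary signature.
\end{exam}

\begin{exam}\label{ex:crp}
Let $0\leq\alpha<1$ and $\theta>-\alpha$. The \emph{Chinese restaurant process} $\mathrm{CRP}(\alpha,\theta)$ is a projective family of equivalence relations \cite{Pitman06}. For $n\geq2$, suppose that the first $n-1$ individuals form $k$ classes. The $n$-th joins a given class of size $m$, or opens a new class, with the respective probabilities
\[
\frac{m-\alpha}{\theta+n-1}\qquad\text{and}\qquad\frac{\theta+\alpha k}{\theta+n-1}.
\]
Both $m$ and $k$ are counts. The two cases, and the trivial case $n=1$, are distinguished by existential formulas. So this is a projective urn rule.
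\end{exam}

\section{Classification of projective guess-and-check programs}

\subsection{Factorial families}

We first describe the operation by which all auxiliary predicates will be added, and use it to put urn rules into a closed form.

\begin{defn}
An \emph{urn system} is a sort $B$, whose elements are called \emph{balls}, together with a definable equivalence relation, whose classes are called \emph{urns}. We write $\Urns(B)$ for the set of urns in the world at hand. The system is \emph{ordered} if some definable relation linearly orders every urn.

Let $Q$ and $M$ be projective families, and let $B$ be an urn system over the support of $Q$. The family $Q[B,M]$ is obtained by \emph{sampling $M$ on $B$}. That is, we draw $\omega$ from $Q_D$ and then, independently for every urn $u$, a world $\nu_u$ from $M_u$, whose domain is the set of balls in $u$. Every relation symbol $R$ of $M$ is recorded by new relation symbols on tuples of names, one for each choice of summands. They hold when the names are valid, their balls lie in one urn $u$, and $R$ holds of these balls in $\nu_u$.
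\end{defn}

\begin{prop}\label{prop:sample}
The family $Q[B,M]$ is a projective expansion of $Q$. It gives the world that records $\omega$ and $(\nu_u)$ the probability
\[
Q_D(\omega)\prod_{u\in\Urns(B)}M_u(\nu_u).
\]
If $Q$ and $M$ have universal support, so does $Q[B,M]$.
\end{prop}

\begin{proof}
The record determines every $\nu_u$, which gives the formula. The construction commutes with bijections of the domain.

Let $A\subseteq D$. The urns of $\omega_A$ are the nonempty sets $u\cap B(\omega_A)$. Restricting the record to $A$ gives the record of the restrictions of the $\nu_u$ to these sets. Given $\omega$, these restrictions are independent, and by the projectivity of $M$ they have the distributions $M_{u\cap B(\omega_A)}$. This conditional distribution depends only on $\omega_A$, which has distribution $Q_A$. Hence $Q[B,M]$ is projective.

The support is axiomatised by the axiom for $Q$ and three further conditions. The new relations hold only of valid names from a single urn. They are invariant under $\approx$. Finally, the axiom for $M$ holds when its variables range over the valid names from one urn and equality is read as $\approx$. All these conditions are universal.
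\end{proof}

For instance, we can sample a uniform linear order on the single urn of all individuals. This divides all probabilities by $n!$.

\begin{defn}
A projective family $Q$ with universal support is \emph{factorial} if, on its support,
\[
Q_D(\omega)=\kappa(n)\prod_{i=1}^{s}\ \prod_{u\in\Urns(B_i)}\bigl([a_i,b_i]_{|u|-d_i}\bigr)^{\varepsilon_i}
\]
for a positive function $\kappa$, urn systems $B_i$, numbers $a_i>0$ and $b_i\geq0$, integers $d_i\geq0$ and signs $\varepsilon_i$. It is \emph{rational} if the $a_i$ and $b_i$ can be chosen rational.
\end{defn}

\begin{prop}\label{prop:factorial}
Every projective urn rule is a reduct of a factorial family. If the rule is rational, so is that family.
\end{prop}

\begin{proof}
Expand the rule $P$ by a uniform linear order on the individuals, and write $\omega_{\leq v}$ for the restriction to the individuals up to $v$. The probability of $(\omega,<)$ is $1/n!$ times the product, over all $v$, of \eqref{eq:rule} evaluated at $\omega_{\leq v}$ and $v$. Apart from a function of $n$, it thus consists of finitely many products
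\begin{equation}\label{eq:onefactor}
\prod_{(v,\vec{x})\in I}\bigl(a+bN(\omega_{\leq v};v,\vec{x})\bigr)
\end{equation}
and their reciprocals. Here $I$ is the set of all $(v,\vec{x})$ such that no entry of $\vec{x}$ exceeds $v$ and $\omega_{\leq v}\models\varphi(v,\vec{x})$.

Let $d$ be the least integer $d\geq0$ with $c:=a+bd>0$. If there is none, then $I$ is always empty and \eqref{eq:onefactor} can be omitted. The function
\[
h(m)=c\,\frac{[c+b,b]_{m-d}}{[c,b]_{m-d}}
\]
is positive for all $m\geq0$ and equals $a+bm$ for $m\geq d$. We may therefore replace $a+bN$ by $h(N)$ in \eqref{eq:onefactor}.

Existential formulas are closed under conjunction. By inclusion and exclusion, the indicator of $\varphi$ is thus an integer linear combination of indicators of existential formulas. Since $h$ is positive and reciprocals are allowed, it suffices to treat existential $\varphi$.

In that case $I$ is an existential subsort of the sort of tuples. Let $N$ be given by $S$ and $\rho$. Let $B$ consist of all $(v,\vec{x},s)$ such that $(v,\vec{x})\in I$, the element $s\in S(\omega)$ has a name with no entry above $v$, and $\rho(s,v,\vec{x})$ holds. This is again an existential subsort. We group its elements into urns according to $(v,\vec{x})$. The urn sizes are then the nonzero values $N(\omega_{\leq v};v,\vec{x})$ for $(v,\vec{x})\in I$, and our product equals
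\[
c^{|I|}\prod_{u\in\Urns(B)}\frac{[c+b,b]_{|u|-d}}{[c,b]_{|u|-d}}.
\]
Finally, $c^{|I|}=[c,0]_{|I|}$ has the required form, with $I$ as a single urn.
\end{proof}

\subsection{Complementary urn systems}

For integers $a$ and $b$, a factor $[a,b]_{|u|}$ in the numerator is easily removed. Sampling a uniform member of $U_{a,b}$ on every urn $u$ divides the probability by exactly that factor. Factors in the denominator cannot be treated in this way, since sampling only ever makes probabilities smaller. We shall instead enlarge the denominator until it no longer depends on the world.

\begin{prop}\label{prop:complement}
Let $Q$ be a projective family with universal support, and let $B$ be an urn system over that support with $\ell=\ell(n)$ names, valid or not, over an $n$-element domain. Then $Q$ has a projective expansion $Q'$ with universal support that has the following properties.
\begin{enumerate}
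\item If $\omega'$ lies in the support of $Q'$ and expands $\omega$, then $Q'_D(\omega')=Q_D(\omega)/(n!\,\ell!)$.
\item Over the support of $Q'$, the system $B$ is ordered, and there is an ordered urn system $C$ such that
\begin{equation}\label{eq:complement}
\prod_{u\in\Urns(B)}g(|u|)\prod_{u\in\Urns(C)}g(|u|)=\Bigl(\prod_{m=0}^{\ell}g(m)\Bigr)^{\ell}
\end{equation}
for every positive function $g$ with $g(0)=1$.
\end{enumerate}
\end{prop}

\begin{proof}
Sample a uniform linear order on the individuals. It induces a definable linear order on names, first by summand and then lexicographically.

We begin by padding $B$ to a sort of constant size. Let $B^\circ$ be the set of names that are either invalid or equivalent to a smaller name. This is an existential subsort of the sort of all names, in which equivalence is equality. The names outside $B^\circ$ are exactly the least names of the balls. Hence the sort
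\[
T=B\sqcup B^\circ
\]
has exactly $\ell$ elements in every world. As a summand, $B$ is a definable subset of $T$. The urns of $B$ form a sort with the same names as $B$. We pad it in the same way to a sort $J$ with exactly $\ell$ elements.

Now sample a uniform linear order $\prec$ on $T$, regarded as a single urn, and call the resulting family $Q'$. By Proposition~\ref{prop:sample}, it is projective, has universal support and satisfies (1). The relation $\prec$ orders the urns of $B$.

For $j\in J$, let $B_j\subseteq T$ be the set of balls in $j$ if $j$ is an urn, and let it be empty if $j$ is a padding element. For $j\in J$ and $t\in T$, put
\[
C_{j,t}=
\begin{cases}
\{s\in B_j\mid s\prec t\} & \text{if } t\in B_j,\\
B_j\cup\{s\in T\mid s\preceq t\} & \text{if } t\notin B_j.
\end{cases}
\]
The relations $t\in B_j$ and $s\prec t$ are definable, and so is $s\in C_{j,t}$. The triples $(j,t,s)$ with $s\in C_{j,t}$ therefore form a sort $C$. We group them into urns according to $(j,t)$ and order every urn by $\prec$.

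Fix $j$ and let $m=|B_j|$. As $t$ runs through $B_j$ in increasing order, $|C_{j,t}|$ takes the values $0,\dots,m-1$. As $t$ runs through $T\setminus B_j$, it takes the values $m+1,\dots,\ell$. Consequently
\[
g(|B_j|)\prod_{t\in T}g(|C_{j,t}|)=g(0)g(1)\cdots g(\ell).
\]
Multiplying over the $\ell$ elements of $J$ gives \eqref{eq:complement}, because empty sets contribute $g(0)=1$.
\end{proof}

The next proposition removes factors of both signs. We state it for arbitrary normalising constants, since it will be used in three ways.

\begin{prop}\label{prop:eliminate}
For $1\leq i\leq s$, let $M_i$ be a projective family with universal support. Write its probabilities on $m$-element domains as $\mu_i(\nu)/z_i(m)$, where $z_i$ is positive and $z_i(m)=1$ for $m\leq0$. Let $Q$ be a projective family with universal support, on which
\begin{equation}\label{eq:before}
Q_D(\omega)=\kappa(n)\prod_{i=1}^{s}\ \prod_{u\in\Urns(B_i)}z_i(|u|-d_i)^{\varepsilon_i}
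\end{equation}
for urn systems $B_i$, integers $d_i\geq0$ and signs $\varepsilon_i$.

Then $Q$ has a projective expansion $Q^*$ with universal support, obtained by sampling linear orders and by sampling each $M_i$ on some urn system $E_i$, such that on that support
\begin{equation}\label{eq:after}
Q^*_D(\omega^*)=\kappa^*(n)\prod_{i=1}^{s}\ \prod_{u\in\Urns(E_i)}\mu_i(\nu_u).
\end{equation}
In particular, if every $\mu_i$ equals $1$ on the support of $M_i$, then $Q$ is derivable.
\end{prop}

\begin{proof}
We treat $i=1,\dots,s$ in turn. An urn system remains an urn system, with the same urns, in every expansion. The factors belonging to the other indices are therefore unaffected.

Apply Proposition~\ref{prop:complement} to the current family and $B_i$, obtaining $C_i$. This changes the probabilities only by a function of $n$. Let $F=B_i$ if $\varepsilon_i=1$, and let $F=C_i$ if $\varepsilon_i=-1$. In both cases $F$ is ordered. The balls of $F$ with at least $d_i$ predecessors in their own urn form an existential subsort $E_i$, which inherits the division into urns. An urn $u$ of $F$ leaves an urn of size $|u|-d_i$ if that number is positive, and disappears otherwise.

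Put $g(m)=z_i(m-d_i)$, so that $g(0)=1$. By Proposition~\ref{prop:sample}, sampling $M_i$ on $E_i$ preserves projectivity and universality of the support, and multiplies the probabilities by
\[
\prod_{u\in\Urns(E_i)}\mu_i(\nu_u)\Big/\prod_{u\in\Urns(F)}g(|u|).
\]
If $\varepsilon_i=1$, the denominator cancels the $i$-th factor of \eqref{eq:before}. If $\varepsilon_i=-1$, it combines with that factor to a function of $n$, by \eqref{eq:complement}. This proves \eqref{eq:after}.

If all $\mu_i$ equal $1$, then $Q^*$ is the uniform family of its support, which is balanced by Proposition~\ref{prop:balanced}.
\end{proof}

\subsection{Families derivable from indifference}

We can now prove the main result.

\begin{thm}\label{thm:main}
The following are equivalent for a family $P$.
\begin{enumerate}
\item $P$ is derivable, that is, a reduct of a projective guess-and-check program under indifference.
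\item $P$ is a reduct of a rational projective urn rule.
\item $P$ is a reduct of a rational factorial family.
\end{enumerate}
\end{thm}

\begin{proof}
The uniform family of a balanced class satisfies \eqref{eq:rule} with $s=0$ and $\kappa(n)=1/e(n-1)$. So (1) implies (2). By Proposition~\ref{prop:factorial}, (2) implies (3).

Now consider a rational factorial family. If $q$ is a common denominator of $a$ and $b$, then $[a,b]_m=[qa,qb]_m/[q,0]_m$. We may thus assume that all $a_i$ and $b_i$ are integers. Let $M_i$ be the uniform family of $U_{a_i,b_i}$. By Example~\ref{ex:Uab}, Proposition~\ref{prop:eliminate} applies with $\mu_i=1$ and $z_i(m)=[a_i,b_i]_m$. Hence (3) implies (1).
\end{proof}

\begin{rem}
Universality of the supports was used only to obtain a finite program. If it is dropped from all three conditions, the same proof characterises the reducts of projective families that are uniform on an arbitrary class of worlds. This version does not refer to any particular language for defining that class.
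\end{rem}

\begin{cor}\label{cor:classical}
Dirichlet families with rational parameters are derivable. For $0<\lambda<\infty$, Carnap's method $c_\lambda$ is derivable if and only if $\lambda$ is rational. For $0\leq\alpha<1$ and $\theta>-\alpha$, the process $\mathrm{CRP}(\alpha,\theta)$ is derivable if and only if $\alpha$ and $\theta$ are rational.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Examples~\ref{ex:carnap} and~\ref{ex:crp}. For necessity, recall that a derivable family has rational probabilities. Under $c_\lambda$, two individuals have the same type with probability $(1+\lambda/t)/(1+\lambda)$, and this is rational only if $\lambda$ is. For the restaurant process, both $p=(1-\alpha)/(1+\theta)$ and $q=(2-\alpha)/(2+\theta)$ must be rational. Since $\alpha+\theta>0$, we have $p\neq q$. Thus $(\alpha,\theta)$ is the unique solution of the rational linear system $\alpha+p\theta=1-p$, $\alpha+q\theta=2-2q$.
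\end{proof}

Relational models are usually built in stages, with later stages sampled on objects that earlier stages create. Simply joining the programs for the stages does not give this result, since a choice at the first stage would be weighted by its number of completions. Nevertheless, one program always suffices.

\begin{thm}\label{thm:closure}
If $Q$ and $M$ are derivable and $B$ is an urn system over the support of $Q$, then $Q[B,M]$ is derivable.
\end{thm}

\begin{proof}
Let $Q$ and $M$ be reducts of the uniform families $\hat{Q}$ and $\hat{M}$ of balanced classes $K$ and $U$. Then $Q[B,M]$ is a reduct of $\hat{Q}[B,\hat{M}]$. By Proposition~\ref{prop:sample}, the latter is projective, has universal support, and has the probabilities
\[
z_K(n)^{-1}\prod_{u\in\Urns(B)}z_U(|u|)^{-1}.
\]
Apply Proposition~\ref{prop:eliminate} with $s=1$, $M_1=\hat{M}$, $\mu_1=1$, $d_1=0$ and $\varepsilon_1=-1$.
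\end{proof}

Recall that a Dirichlet family can equivalently be sampled by drawing a probability vector from the Dirichlet distribution and then drawing the colours independently from that vector. With two colours, the prior is a beta distribution.

\begin{exam}
The following models are derivable whenever their hyperparameters are rational.

The \emph{infinite relational model} \cite{KempTGYU06} partitions the individuals by $\mathrm{CRP}(0,\theta)$ and gives every pair of classes its own beta-distributed edge probability. The balls are the ordered pairs of individuals, the urns correspond to the pairs of classes, and we sample a Dirichlet family with two colours.

In the \emph{mixed membership block model} \cite{AiroldiBFX08}, every individual has a Dirichlet-distributed vector of role probabilities. For each ordered pair $(x,y)$, we place one ball in an urn belonging to $x$ and one in an urn belonging to $y$, and colour the balls with roles. We then group the pairs into urns by their two roles and sample the edges with a beta prior.

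The \emph{Chinese restaurant franchise} \cite{TehJBB06}, with one restaurant for every $x$ and one customer for every pair $(x,y)$, first samples a restaurant process on the urn of each $x$. The resulting tables form a sort, on which a second restaurant process is sampled.
\end{exam}

\begin{exam}
Let $W$ be a polynomial over $\mathbb{Q}$ with $0<W<1$ on $[0,1]^3$. Draw independent uniform variables $\xi_\emptyset$ and $\xi_x$ for $x\in D$. Then draw the edges $(x,y)$ with $x\neq y$ independently with probabilities $W(\xi_\emptyset,\xi_x,\xi_y)$. This continuous latent variable model is derivable.

Indeed, the coefficients of $W$ in the Bernstein basis of degree $d$ in each variable are rational, and they approach the values of $W$ uniformly as $d$ grows. So they lie in $[0,1]$ for some $d$. Give each pair $(x,y)$ a total of $3d$ balls: $d$ in a common urn, $d$ in an urn of $x$ and $d$ in an urn of $y$. Colour them by Laplace's rule. Finally, use one fair die per pair to draw the edge with the Bernstein coefficient indexed by its three numbers of red balls.
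\end{exam}

Irrational coefficients become available if we allow soft constraints. We consider \emph{Markov logic networks} \cite{RichardsonD06} given by a universal hard constraint and finitely many formulas $\varphi_j$ with real weights $w_j$, where every $\varphi_j$ is a Boolean combination of existential formulas. A model $\omega$ of the hard constraint has probability proportional to $\exp(\sum_jw_j\#\varphi_j(\omega))$, where $\#\varphi_j(\omega)$ is the number of tuples that satisfy $\varphi_j$.

\begin{thm}\label{thm:mln}
The reducts of projective Markov logic networks of this kind are exactly the reducts of projective urn rules with real coefficients.
\end{thm}

\begin{proof}
Such a network satisfies \eqref{eq:rule} with constant factors. There is a factor $e^{w_j}$ for every tuple that satisfies $\varphi_j$. There is a factor $e^{-w_j}$ for every tuple that avoids $v$ and satisfies $\varphi_j$ with its quantifiers restricted to $D\setminus\{v\}$.

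Conversely, by Proposition~\ref{prop:factorial} it suffices to consider a factorial family. For each of its pairs $(a_i,b_i)$, let $M_i$ be the family of partitions into cyclically ordered blocks in which a world with $m$ elements and $k$ blocks has probability
\[
a_i^{\,k}\,b_i^{\,m-k}\big/[a_i,b_i]_m .
\]
If $b_i=0$, all blocks are required to be singletons and the power of $b_i$ is omitted. The one-element extensions of a world multiply the numerator by a total of $a_i+b_im$, so $M_i$ is a projective family.

Apply Proposition~\ref{prop:eliminate}. In \eqref{eq:after}, the $i$-th factor is $a_i^{k}b_i^{m-k}$, where $m$ is the total number of balls of $E_i$ and $k$ is the total number of blocks. Both are sizes of sorts. The construction has ordered the individuals, so the size of a sort is the number of valid names that are not equivalent to a smaller name. On each summand, this condition is a universal formula. Hence $Q^*$ is a Markov logic network of the required kind, with its support as the hard constraint.
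\end{proof}

\subsection{A universal predictor}

There are only countably many programs, so most projective families are not derivable. However, a single program comes asymptotically close to all of them in prediction.

Let $L$ be a nonempty signature of maximal arity $r$, and write $P_n$ for $P_{\{1,\dots,n\}}$. Suppose that the ground atoms of a $P_n$-distributed world are revealed one by one, and that each is predicted from the earlier ones by $Q_n$. By the chain rule, the relative entropy $\KL(P_n\|Q_n)$ is the expected total logarithmic loss in excess of that of $P_n$ itself. There are $\Theta(n^r)$ ground atoms.

We use the Aldous--Hoover theorem in the following form \cite[Theorem~7.22]{Kallenberg05}, \cite{JaegerS20}. The \emph{data} of a tuple $A$ of $k$ distinct individuals are the truth values of the atoms whose set of arguments is exactly that of $A$. Written in terms of positions in $A$, they form an element $X_A$ of a finite set $\mathcal{T}_k$. We identify subsets of $\{1,\dots,n\}$ with increasing tuples. Then, for every projective $L$-family $P$, there are measurable functions $f_1,\dots,f_r$ such that, for all $n$ and independent uniform variables $\xi_F\in[0,1]$, the world with the data
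\[
X_A=f_{|A|}\bigl((\xi_F)_{F\subseteq A}\bigr),\qquad 1\leq|A|\leq r,
\]
has distribution $P_n$.

\begin{thm}\label{thm:universal}
There is a derivable $L$-family $Q$ such that $\KL(P_n\|Q_n)=o(n^r)$ for every projective $L$-family $P$.

In contrast, if an $L$-family $Q$ is a reduct of a projective generalised probabilistic logic program, then $\liminf_n n^{-r}\KL(P_n\|Q_n)>0$ for some free $L$-family $P$.
\end{thm}

\begin{proof}
Start with a uniform linear order. For $1\leq k<r$, sample $\mathrm{CRP}(0,1)$ on the single urn of all increasing $k$-tuples. Next, for $1\leq k\leq r$, place two increasing $k$-tuples in the same urn if all their corresponding nonempty proper subtuples lie in the same classes. On these urns, sample Laplace's rule with the set of colours $\mathcal{T}_k$. Read the colours as the data of an $L$-world, which is a quantifier-free definition. The resulting $L$-family $Q$ is derivable by Corollary~\ref{cor:classical} and Theorem~\ref{thm:closure}.

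We need two estimates. Under $\mathrm{CRP}(0,1)$, a partition of $m$ elements into at most $c$ classes, of sizes $m_i$, has probability
\begin{equation}\label{eq:crpbound}
\frac{\prod_i(m_i-1)!}{m!}\geq(2c)^{-m},
\end{equation}
since the multinomial coefficient is at most $c^m$ and $\prod_im_i\leq2^m$. Under Laplace's rule with $t$ colours, a colouring with frequencies $m_1,\dots,m_t$ has probability
\begin{equation}\label{eq:laplacebound}
\binom{m+t-1}{t-1}^{-1}\binom{m}{m_1,\dots,m_t}^{-1}\geq(m+1)^{-t}\prod_ip_i^{m_i}
\end{equation}
for every probability vector $p$.

Represent $P$ as above. For an $r$-element set $A$, let $\eta_A$ list the first $d$ binary digits of $\xi_F$ for all nonempty proper subsets $F$ of $A$. Consider the conditional entropies
\[
h_d=H(X_A\mid\xi_\emptyset,\eta_A),\qquad h=H\bigl(X_A\mid(\xi_F)_{F\subsetneq A}\bigr),
\]
which do not depend on $A$. By martingale convergence, $h_d\to h$. The $X_A$ with $|A|=r$ are independent given all $\xi_F$ with $|F|<r$. Therefore $H(P_n)\geq\binom{n}{r}h$.

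Let $Q_n^<$ be $Q_n$ conditioned on the sampled order being the natural one. The distribution $Q_n$ is the average of the images of $Q_n^<$ under all permutations, and $P_n$ is invariant under them. By convexity, $\KL(P_n\|Q_n)\leq\KL(P_n\|Q_n^<)$.

Fix $d$. We bound $Q_n^<(X)$ from below by retaining one choice of the partitions, namely the one that groups the tuples $F$ by the first $d$ digits of $\xi_F$. By \eqref{eq:crpbound}, this choice has probability at least $2^{-O(n^{r-1})}$. The same bound holds for the data of all tuples of length less than $r$, by \eqref{eq:laplacebound} with uniform $p$ and $m+1\leq2^m$. The $r$-tuples are grouped by $\eta_A$ into a number of urns that is bounded independently of $n$. To each of these we apply \eqref{eq:laplacebound}, with $p$ the conditional distribution of $X_A$ given $\xi_\emptyset$ and $\eta_A$. This yields
\[
-\log Q_n^<(X)\leq-\sum_{|A|=r}\log\Pr(X_A\mid\xi_\emptyset,\eta_A)+O(n^{r-1}+\log n),
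\]
with a constant that depends only on $L$ and $d$. Taking expectations and subtracting $H(P_n)$, we obtain
\[
\KL(P_n\|Q_n)\leq\binom{n}{r}(h_d-h)+O(n^{r-1}+\log n).
\]
Since $d$ was arbitrary, the first claim follows.

For the second claim, choose an $r$-ary symbol $R\in L$, and let $Y$ list its truth values on the increasing $r$-tuples. The program commutes with pullbacks, so $R(A)$ is a fixed function of the facts on $A$. Let $\gamma$ be an assignment to the facts that mention fewer than $r$ individuals. There are $2^{O(n^{r-1})}$ such assignments. Given $\gamma$, the entries of $Y$ are independent, and their probabilities lie in a finite set $\Lambda$ that does not depend on $n$ or $\gamma$.

Choose $p\in(0,1)\setminus\Lambda$, and let $P$ be free with all weights equal to $p$. Then
\[
\beta=\max_{q\in\Lambda}\Bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Bigr)<1
\]
and
\[
\sum_y\sqrt{P_n(y)Q_n(y)}\leq\sum_\gamma\sum_y\sqrt{P_n(y)Q_n(y\mid\gamma)}\leq2^{O(n^{r-1})}\beta^{\binom{n}{r}},
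\]
where $y$ ranges over the values of $Y$. Passing to $Y$ does not increase relative entropy. By Jensen's inequality, $\KL(P_n\|Q_n)$ is thus at least $-2$ times the logarithm of the left-hand side, which proves the claim.
\end{proof}

\section{Discussion and conclusion}

We have characterised the reducts of projective guess-and-check programs under indifference as the reducts of rational projective urn rules, and we have shown that they are closed under sampling on definable urns. The step from the distribution semantics to indifference therefore does much more than break symmetries. It leads from block models to infinite mixtures, to unboundedly many latent classes and to continuous latent variables, within a finite function-free program that is projective as a whole.

The results also qualify the classical objection that indifference cannot learn from experience. Carnap obtained learning by abandoning equal probabilities for worlds. By Corollary~\ref{cor:classical}, each of his methods with a positive rational parameter does come from equal probabilities for the worlds of a richer vocabulary, consistently across all domains. The inductive assumptions then reside in the choice of vocabulary and constraints. Theorem~\ref{thm:universal} shows that one such choice is asymptotically adequate, in loss per atom, for all projective sources over a given signature. It makes no claim about a rate that is uniform in the source.

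Particular balanced classes are well known. The restaurant construction of Dubins and Pitman makes uniform permutations consistent, and their cycles give $\mathrm{CRP}(0,1)$ \cite{Pitman06}. The limit objects are the virtual permutations of Kerov, Olshanski and Vershik \cite{KerovOV04}. Example~\ref{ex:Uab} is a coloured version of that construction, and the families $M_i$ in Theorem~\ref{thm:mln} are the Ewens distributions. R\'emy's algorithm \cite{Remy85} does the same for binary trees. In these examples, the number of insertion points happens to be constant. Proposition~\ref{prop:complement} provides a general way of making it so.

Some of our other tools also have precedents. Sampling on urns is a relational form of the memoisation used in probabilistic programming \cite{GoodmanMRBT08}. Constant weights can be replaced by auxiliary variables in propositional model counting \cite{ChakrabortyFMV15}, where no consistency between domains is needed. The upper bound in Theorem~\ref{thm:universal} is a two-part coding argument of a standard kind \cite{CoverT06}. Its contribution is that the resulting predictor is derivable.

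Theorem~\ref{thm:mln} bears on the problem, posed in \cite{Weitkaemper22}, of understanding projective Markov logic networks beyond two variables. It shows that the block model description of \cite{MalhotraS22} cannot extend to networks with hard constraints, quantifiers and arbitrarily many variables. Their reducts include $c_\lambda$ and $\mathrm{CRP}(\alpha,\theta)$ for all the real parameters in Examples~\ref{ex:carnap} and~\ref{ex:crp}. Our construction depends on hard constraints and says nothing about networks without them.

Several questions remain open. Like the characterisation in \cite{Weitkaemper22}, ours refers to reducts, and it does not provide a test on the visible family alone. Nor does it list the balanced classes themselves. For instance, we do not know whether the prime factors of $z_K(n)$ are polynomially bounded for every balanced class $K$, which would be a strong necessary condition for derivability. Our counts range over sorts, and we have not treated counts of arbitrary first-order formulas or general differences of counts. Finally, our programs have no probabilistic facts. We do not know whether rational facts, with indifference applied separately to each choice of facts, give projective programs any further reducts.

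\begin{thebibliography}{99}

\bibitem{Ngo96}
L.~Ngo, Probabilistic disjunctive logic programming, in: Proceedings of UAI 1996. arXiv:1302.3592.

\bibitem{BaralGR09}
C.~Baral, M.~Gelfond, N.~Rushton, Probabilistic reasoning with answer sets, Theory and Practice of Logic Programming 9 (2009) 57--144.

\bibitem{BacchusGHK96}
F.~Bacchus, A.~J. Grove, J.~Y. Halpern, D.~Koller, From statistical knowledge bases to degrees of belief, Artificial Intelligence 87 (1996) 75--143.

\bibitem{JaegerS18}
M.~Jaeger, O.~Schulte, Inference, learning, and population size: Projectivity for SRL models (2018). arXiv:1807.00564.

\bibitem{JaegerS20}
M.~Jaeger, O.~Schulte, A complete characterization of projectivity for statistical relational models, in: Proceedings of IJCAI 2020. arXiv:2004.10984.

\bibitem{ParisV15}
J.~Paris, A.~Vencovsk\'a, Pure Inductive Logic, Cambridge University Press, 2015.

\bibitem{MalhotraS22}
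S.~Malhotra, L.~Serafini, On projectivity in Markov logic networks, in: Proceedings of ECML PKDD 2022.

\bibitem{Weitkaemper21}
F.~Weitk\"amper, An asymptotic analysis of probabilistic logic programming, with implications for expressing projective families of distributions, Theory and Practice of Logic Programming 21 (2021) 802--817.

\bibitem{Weitkaemper22}
F.~Weitk\"amper, The generalised distribution semantics and projective families of distributions (2022). arXiv:2211.06751.

\bibitem{Carnap52}
R.~Carnap, The Continuum of Inductive Methods, University of Chicago Press, 1952.

\bibitem{Carnap50}
R.~Carnap, Logical Foundations of Probability, University of Chicago Press, 1950.

\bibitem{SalujaST95}
S.~Saluja, K.~V. Subrahmanyam, M.~N. Thakur, Descriptive complexity of \#P functions, Journal of Computer and System Sciences 50 (1995) 493--505.

\bibitem{Pitman06}
J.~Pitman, Combinatorial Stochastic Processes, Lecture Notes in Mathematics 1875, Springer, 2006.

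\bibitem{KempTGYU06}
C.~Kemp, J.~B. Tenenbaum, T.~L. Griffiths, T.~Yamada, N.~Ueda, Learning systems of concepts with an infinite relational model, in: Proceedings of AAAI 2006.

\bibitem{AiroldiBFX08}
E.~M. Airoldi, D.~M. Blei, S.~E. Fienberg, E.~P. Xing, Mixed membership stochastic blockmodels, Journal of Machine Learning Research 9 (2008) 1981--2014.

\bibitem{TehJBB06}
Y.~W. Teh, M.~I. Jordan, M.~J. Beal, D.~M. Blei, Hierarchical Dirichlet processes, Journal of the American Statistical Association 101 (2006) 1566--1581.

\bibitem{RichardsonD06}
M.~Richardson, P.~Domingos, Markov logic networks, Machine Learning 62 (2006) 107--136.

\bibitem{Kallenberg05}
O.~Kallenberg, Probabilistic Symmetries and Invariance Principles, Springer, 2005.

\bibitem{KerovOV04}
S.~Kerov, G.~Olshanski, A.~Vershik, Harmonic analysis on the infinite symmetric group, Inventiones Mathematicae 158 (2004) 551--642.

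\bibitem{Remy85}
J.-L. R\'emy, Un proc\'ed\'e it\'eratif de d\'enombrement d'arbres binaires et son application \`a leur g\'en\'eration al\'eatoire, RAIRO Informatique Th\'eorique 19 (1985) 179--195.

\bibitem{GoodmanMRBT08}
N.~D. Goodman, V.~K. Mansinghka, D.~M. Roy, K.~Bonawitz, J.~B. Tenenbaum, Church: A language for generative models, in: Proceedings of UAI 2008.

\bibitem{ChakrabortyFMV15}
S.~Chakraborty, D.~Fried, K.~S. Meel, M.~Y. Vardi, From weighted to unweighted model counting, in: Proceedings of IJCAI 2015.

\bibitem{CoverT06}
T.~M. Cover, J.~A. Thomas, Elements of Information Theory, 2nd Edition, Wiley, 2006.

\end{thebibliography}

\end{document}
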